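\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\fhat}{\hat f}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Shat}{\widehat S}
\newcommand{\roa}{\mathcal{R}}
\newcommand{\roahat}{\widehat{\mathcal{R}}}
\newcommand{\Bc}{\overline{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Size of Stable Neural ODEs\\ with Certified Regions of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

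\begin{abstract}
We ask how large a neural ODE must be when its convergence is guaranteed by design, and show that the answer depends on a set of measure zero. If every trajectory in a prescribed region must be certified, there is no computable approximation rate. In each dimension $n\geq6$ we construct a smooth, locally exponentially stable system whose region of attraction is the open unit ball, such that the size of any model with error $1/k$ on a certified ball of radius $1-1/k$ outgrows every computable function of $k$. This holds for all architectures in which the absence of a good fit can be confirmed algorithmically, including Zubov projection layers with piecewise polynomial Lyapunov networks and arbitrary real weights. If a null set of initial conditions is exempted, the constraint costs only a logarithmic factor. We give an architecture with one hidden layer that has no spurious attractors and whose regions of attraction have exactly known probabilities. With $O((k\log k)^n)$ neurons, it approximates any Lipschitz system with finitely many attractors to within $1/k$ on a given ball, uniformly across the boundaries of the regions of attraction.
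\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} an unknown system governed by the ordinary differential equation (ODE)
\begin{equation}\label{eq:sys}
 \dot x(t)=f(x(t)),\qquad x(t)\in\Rn .
\end{equation}
A neural ODE \cite{chen} replaces $f$ by a network $\fhat$. For unconstrained networks the relation between size and accuracy is classical: $O(\eps^{-n/s})$ neurons approximate a $\C^s$ vector field to within $\eps$ on a ball \cite{mhaskar,pinkus}. In control applications one also wants to know where the trajectories of the model end up. This has led to \emph{hard-constrained} architectures, in which every parameter value gives a stable system together with a certified part of its region of attraction (ROA).

The usual justification for such an architecture is a universal approximation theorem, which says that the constraint excludes nothing in the limit of infinite size. It does not say how much size the constraint costs. We show that this cost exceeds every computable bound if all trajectories in a region are certified, and is negligible if almost all are.

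\subsection{Related Works}
Manek and Kolter \cite{manek} enforce global stability by projecting a neural vector field along the gradient of a learned Lyapunov function. Polyak--\L ojasiewicz networks (PLNets) \cite{wang} and related invertible designs \cite{cheng,zhong} supply nonconvex Lyapunov functions with a single critical point. Our starting point is the work of Harting, Johansson, Tarbouriech, and Barreau \cite{harting}. Their projection layer imposes a version of Zubov's equation \cite{zubov}, so that the ROA of the model is exactly a sublevel set of a PLNet. They prove universality on compact subsets of the true ROA under a density hypothesis on the networks, and list multiple equilibria and general attractors as open directions. Jongeneel \cite{jongeneel} and Liu \cite{liu} have since proved universal approximation theorems for structured Lyapunov networks. None of these theorems bounds the size of the network. Structured multistable models are proposed in \cite{griss,heilig}.

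Size bounds for polynomial certificates are known when an exponential decay estimate is given in advance \cite{peet}, and they are exponential in the constants of that estimate \cite{zhao}. Such estimates degenerate at the boundary of an ROA. Stability of a given polynomial vector field was recently shown to be undecidable \cite{korda,shevchenko}. These results concern one exactly specified system. They do not settle our question, because a learner may return \emph{any} stable system near the data.

We therefore need an obstruction that survives perturbation, and we take it from topology. Wilson \cite{wilson67} observed that level sets of Lyapunov functions are homotopy spheres. Novikov proved that spheres of dimension at least five cannot be recognized algorithmically \cite{vkf,chernavsky}. The idea of converting this into noncomputable growth of a geometric quantity is due to Nabutovsky \cite{nab89,nab95}; see also \cite{nw}. We apply it to the size of stable models.

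Our positive result builds on Rantzer's criterion \cite{rantzer}, in which a density $\rho$ with $\dv(\rho f)>0$ certifies convergence of almost every trajectory. Its convexity in $(\rho,\rho f)$ is exploited in \cite{prajna}, occupation measures are used to compute ROAs in \cite{henrion}, and networks with prescribed divergence appear in \cite{richter}. A smooth positive density cannot exist near a saddle with negative divergence \cite{angeli}, as in the power system example of \cite{harting}. We show that this obstruction disappears under uniform approximation. The proof combines Conley's chains \cite{conley} with the standard smoothing of continuity equations \cite[Chap.~8]{ags}.

\subsection{Contributions}
\textbf{No computable rate for certified ROAs:} For $n\geq6$, a single smooth system with a round ROA forces the size of every effective architecture to grow faster than any computable function of the inverse error. The same growth occurs in the worst case over polynomial systems with bounded derivatives (Theorem~\ref{thm:lower}). For the Zubov projection layer, the bound applies to the Lyapunov network alone (Proposition~\ref{prop:effective}).

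\textbf{Multistable neural ODEs:} We introduce a shallow architecture in which every attractor is tied to a prescribed anchor, and the probabilities of the ROAs are parameters of the model (Theorem~\ref{thm:design}). It accommodates equilibria, limit cycles, and chaotic attractors.

\textbf{Approximation at the unconstrained rate:} Up to a logarithmic factor, this architecture attains the rate of unconstrained networks on Lipschitz systems (Theorem~\ref{thm:upper}). The constant does not depend on convergence times or on the geometry of the ROAs. We also determine its closure exactly when the anchors are equilibria (Corollary~\ref{cor:closure}).

\subsection{Organization}
Section~\ref{sec:prelim} collects the results we use and poses the problem. Section~\ref{sec:every} proves the lower bound, Section~\ref{sec:almost} develops the new architecture, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

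\subsection{Notation}
Throughout, $n\geq2$ and $\|\cdot\|$ is the Euclidean norm. We write $B_r(a)$ and $\Bc_r(a)$ for open and closed balls, omitting $a=0$, and $\omega_n$ for the area of $\partial B_1$. For $y\neq0$, let $v(y)\triangleq y/\|y\|$. We set $S_c(V)\triangleq\{x\mid V(x)<c\}$ and $\|f\|_{\C^s(\Omega)}\triangleq\max_{|\alpha|\leq s}\sup_\Omega\|D^\alpha f\|$, with $\C\triangleq\C^0$. A measure and its density share the same symbol, and $\delta_a$ is the Dirac measure at the point $a$. For a matrix field $A$, let $(\Dv A)_j\triangleq\sum_k\partial_{x_k}A_{jk}$. Smooth means $\C^\infty$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Preliminaries}
\subsubsection*{Attractors}
All dynamics are locally Lipschitz on $\Rn$, and $\pi$, $\hat\pi$ denote the flows of $f$, $\fhat$. An \emph{attractor} is a nonempty compact invariant set that is asymptotically stable. Its ROA $\roa$ is open and invariant, and convergence is uniform on compact subsets of $\roa$. There is a smooth function $V\geq0$ on $\roa$ that has compact sublevel sets $\{V\leq c\}$, vanishes exactly on the attractor, and satisfies $\nabla V^\top f<0$ elsewhere \cite{wilson69}. We call the sets $\{V\leq c\}$, $c>0$, \emph{trapping regions}. Each remains positively invariant under uniformly small perturbations of $f$.

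\subsubsection*{Computability}
We number the Turing machines $e=1,2,\dots$ and let $H$ be the set of those that halt on empty input \cite{rogers}. First-order sentences over the real field are decidable (Tarski's theorem), and compact semialgebraic sets defined over $\mathbb Q$ can be triangulated algorithmically \cite{bpr}. A sequence of sets or maps is \emph{uniformly semialgebraic} if an algorithm outputs, from the index, a first-order formula with rational coefficients defining the set or the graph.

\subsubsection*{Differential Topology}
We use four classical theorems. Homology has integer coefficients.
\begin{itemize}
\item[(T1)] There is an algorithm that outputs, from $e$, a finite presentation of a group $\Pi_e$ with $H_1(\Pi_e)=H_2(\Pi_e)=0$ that is trivial if and only if $e\in H$ (Novikov \cite[Sec.~10]{vkf}, \cite{chernavsky}).
\item[(T2)] For $n\geq6$, every finitely presented group with $H_1=H_2=0$ is the fundamental group of the boundary of a compact contractible smooth $n$-manifold. That boundary is a homology sphere (Kervaire \cite[Theorems~1 and~3]{kervaire}).
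\item[(T3)] A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a closed ball (Smale; see \cite[Sec.~9]{milnor}).
\item[(T4)] Two orientation-preserving smooth embeddings of a closed $n$-ball into a connected open set $U\subseteq\Rn$ differ by a diffeomorphism with compact support in $U$ (Palais and Cerf; see \cite[Chap.~8]{hirsch}).
\end{itemize}

\subsection{Problem Formulation}
A \emph{certified model} is a pair $(\fhat,\Shat)$, where $\fhat$ has an asymptotically stable equilibrium whose ROA contains $\Shat$. A \emph{certified architecture} is a sequence $\mathcal M_1,\mathcal M_2,\dots$ of sets of certified models, indexed by size. The best error attainable on a certified ball of radius $r$, with size at most $N$, is
\begin{multline}\label{eq:error}
 E_N(f,r)\triangleq\inf\bigl\{\|f-\fhat\|_{\C(\Bc_r)}\bigm|\\
 (\fhat,\Shat)\in\mathcal M_1\cup\dots\cup\mathcal M_N,\ \Bc_r\subseteq\Shat\bigr\},
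\end{multline}
where $\inf\emptyset=\infty$. It is nonincreasing in $N$, nondecreasing in $r$, and $1$-Lipschitz in $f$ for the uniform norm.

\noindent\textbf{Problem:} Suppose that $\Bc_r$ lies in the ROA of an equilibrium of $f$. How large must $N$ be for $E_N(f,r)\leq\eps$? How does the answer change if convergence has to be guaranteed only for almost every initial condition?

\section{Certifying Every Trajectory}\label{sec:every}

\subsection{Effective Architectures}
Some restriction on the architecture is needed, since one could otherwise place all stable systems in $\mathcal M_1$. We only require that, when no model of a given size fits, this can be confirmed in finite time.

\begin{definition}\label{def:effective}
A certified architecture is \emph{effective} if there is an algorithm that takes $N$, rationals $r,t>0$, and a polynomial vector field $q$ with rational coefficients, and halts if and only if $E_N(q,r)>t$.
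\end{definition}

\begin{proposition}\label{prop:effective}
Certified architectures of the following forms are effective.
\begin{enumerate}
\item $\mathcal M_N=\{(\fhat_\theta,\Shat_\theta)\mid\theta\in\Theta_N\}$, where $\Theta_N$, the map $(\theta,x)\mapsto\fhat_\theta(x)$, and the relation $x\in\Shat_\theta$ are uniformly semialgebraic.
\item $\mathcal M_N=\{(\fhat_\theta,\{\Vhat_\theta\leq1-1/N\})\mid\theta\in[-N,N]^N\}$, where $\fhat_\theta(x)$ and $\Vhat_\theta(x)$ are computable real functions of $(N,\theta,x)$.
\item $\mathcal M_N$ consists of all pairs $(\fhat,S_1(\Vhat_\theta))$, $\theta\in\Theta_N$, with $\fhat(0)=0$ and $\nabla\Vhat_\theta^\top\fhat<0$ on $S_1(\Vhat_\theta)\setminus\{0\}$. Here $\Theta_N$ and $(\theta,x)\mapsto\Vhat_\theta(x)$ are uniformly semialgebraic, and each $\Vhat_\theta$ is positive definite and radially unbounded, with a locally Lipschitz gradient that vanishes only at the origin.
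\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to treat one size at a time. In case 1, the inequality $E_N(q,r)>t$ is a first-order sentence. In case 2, by compactness, it states that the computable number
\[
 \min_\theta\max\Bigl\{\max_{\Bc_r}\Vhat_\theta-1+\tfrac1N,\ \|q-\fhat_\theta\|_{\C(\Bc_r)}-t\Bigr\}
\]
is positive, which can be confirmed whenever it is true.

In case 3, fix $\theta$ with $\Bc_r\subseteq S_1(\Vhat_\theta)$ and let
\[
 d_\theta\triangleq\max\Bigl\{\|q(0)\|,\sup_{0<\|x\|\leq r}v(\nabla\Vhat_\theta(x))^\top q(x)\Bigr\}.
\]
Every admissible $\fhat$ has error at least $d_\theta$. Conversely, let $d_\theta<d'<d$. Near the origin and outside $\Bc_r$, take the field $-\nabla\Vhat_\theta$. Near any other point $x$, take the constant field $q(x)-d'v(\nabla\Vhat_\theta(x))$. These local fields decrease $\Vhat_\theta$ strictly away from the origin and have error below $d$ on $\Bc_r$. Both conditions are convex, so a partition of unity gives an admissible $\fhat$ with error at most $d$. The best error is thus $\inf_\theta d_\theta$, which is first-order definable.
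\end{proof}

Case 1 covers piecewise polynomial networks with unrestricted real weights, and polynomial models with sum-of-squares certificates of bounded degree. Case 2 covers activations such as $\tanh$. Case 3 contains the Zubov projection layer of \cite{harting}, whose PLNet has piecewise quadratic activations and weights subject to polynomial matrix inequalities \cite{wang}. In that case $N$ counts only the Lyapunov network, and the other networks are unrestricted.

\subsection{A Lower Bound on the Size}

\begin{theorem}\label{thm:lower}
Let $n\geq6$.
\begin{enumerate}
\item There is a smooth vector field $f$ on $\Rn$, equal to $-x$ near the origin and with ROA $B_1$, such that for every effective architecture and every computable $\beta:\mathbb N\to\mathbb N$,
\[
 E_{\beta(k)}(f,1-1/k)>1/k\quad\text{for all large }k.
\]
\item Fix $s\geq1$. Let $\mathcal G_s$ be the set of polynomial vector fields $f$ with rational coefficients such that $f(0)=0$, $Df(0)$ is Hurwitz, the ROA of the origin contains $\Bc_1$, and $\|f\|_{\C^s(\Bc_1)}\leq1$. For every effective architecture and every computable $\beta$,
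\[
 \sup_{f\in\mathcal G_s}E_{\beta(k)}(f,1)>1/k\quad\text{for all large }k.
\]
\end{enumerate}
\end{theorem}

The proof uses a hypersurface $\Gamma_e$ that is a sphere exactly when machine $e$ halts. A field that crosses $\Gamma_e$ inward at a definite speed forces every accurate model to do the same. A certificate for that model then proves that the machine halts.

Let $r_e\triangleq1-2^{-e}$ and $Y_e\triangleq B_{r_{e+1}}\setminus\Bc_{r_e}$. The next two lemmas are proved in Appendices~\ref{app:surface} and~\ref{app:dyn}.

\begin{lemma}\label{lem:surface}
For $n\geq6$, one can compute from $e$ a polynomial $p_e$ with rational coefficients such that:
\begin{enumerate}
\item $p_e<-2$ on $\Bc_{r_e}$, $p_e>2$ on $\Bc_1\setminus B_{r_{e+1}}$, and $\|\nabla p_e\|\geq1$ on $\Bc_1\cap\{|p_e|\leq2\}$;
\item $\Gamma_e\triangleq\Bc_1\cap\{p_e=0\}$ is a homology sphere, which is simply connected if and only if $e\in H$.
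\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dyn}
Let $p_e$ be as in Lemma~\ref{lem:surface}.
\begin{enumerate}
\item If a certified model $(\fhat,\Shat)$ satisfies $\Bc_{r_{e+1}}\subseteq\Shat$ and $\nabla p_e^\top\fhat<0$ on $\Gamma_e$, then $e\in H$.
\item If $e\in H$, there is a smooth field $g_e$ with a globally asymptotically stable origin that equals $-x$ outside a compact subset of $Y_e$, and equals $-\nabla p_e$ on $\Bc_1\cap\{|p_e|\leq1\}$.
\end{enumerate}
\end{lemma}

A diagonal argument turns these facts into a bound at every small accuracy.

\begin{lemma}\label{lem:diag}
Fix an effective architecture, a computable $\beta$, an integer $L$, and a computable sequence of rationals $\tau_e>0$. Let $\mathcal F_e$ be the set of fields $f$ that are bounded by $L$ and $L$-Lipschitz on $\Bc_1$ and satisfy $v(\nabla p_e)^\top f\leq-\tau_e$ on $\Gamma_e$. For every large $k$ there is $e\in H$ with $r_{e+1}\leq1-1/k$ and
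\[
 \forall f\in\mathcal F_e,\quad E_{\beta(k)}(f,r_{e+1})>1/k .
\]
\end{lemma}
\begin{proof}
We may assume that $\beta$ is nondecreasing. Bernstein polynomials with rounded coefficients give a finite $\tau_e/8$-net, computable from $e$, for the fields that are bounded by $L$ and $L$-Lipschitz on $\Bc_1$. Using Tarski's theorem, keep the elements $q$ with $v(\nabla p_e)^\top q\leq-7\tau_e/8$ on $\Gamma_e$, and call this set $Q_e$. Every $f\in\mathcal F_e$ is within $\tau_e/8$ of an element of $Q_e$.

By Definition~\ref{def:effective}, there is a procedure $\mathsf T(e,N)$ that halts if and only if $E_N(q,r_{e+1})>\tau_e/2$ for all $q\in Q_e$. It has two properties.
\begin{itemize}
\item[(a)] If $e\notin H$, then $\mathsf T(e,N)$ halts for all $N$. Indeed, the first part of Lemma~\ref{lem:dyn} gives $E_N(q,r_{e+1})\geq7\tau_e/8$ for $q\in Q_e$.
\item[(b)] If $\mathsf T(e,N)$ halts, then $E_N(f,r_{e+1})>3\tau_e/8$ for all $f\in\mathcal F_e$.
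\end{itemize}

Set $k_e\triangleq\max\{2^{e+1},\lceil3/\tau_e\rceil\}$. We claim that there is a computable sequence $e_1,e_2,\dots$ such that machine $e_j$ executes
\begin{equation}\label{eq:self}
 \mathsf T\bigl(e_j,\beta(K_{j+1})\bigr),\qquad K_j\triangleq j+\max_{i\leq j}k_{e_i}.
\end{equation}
Let $\varphi_y$ be the partial computable function with index $y$. Let $S(y,j)$ be the number of a machine that computes $\varphi_y(1),\dots,\varphi_y(j+1)$, uses these values as $e_1,\dots,e_{j+1}$, and runs \eqref{eq:self}. The function $S$ is total and computable. Kleene's recursion theorem \cite[Chap.~11]{rogers} gives $y$ with $\varphi_y=S(y,\cdot)$, and $e_j\triangleq S(y,j)$ proves the claim.

If machine $e_j$ did not halt, then \eqref{eq:self} would halt by (a), a contradiction. Hence $e_j\in H$ and \eqref{eq:self} halts. Every $k\geq K_1$ satisfies $K_j\leq k<K_{j+1}$ for some $j$. Then $k\geq k_{e_j}$ and $\beta(k)\leq\beta(K_{j+1})$, so (b) gives the conclusion with $e=e_j$.
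\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\chi:\R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$ and computable bounds on its derivatives. Put $\phi_e\triangleq\tau_e\chi(p_e)$ on $\Bc_1$ and $\phi_e\triangleq0$ elsewhere. This function is smooth and supported in $Y_e$.

\emph{Part 1.} Compute $\tau_e$ so that $\|\phi_e\nabla p_e\|_{\C^e(\Rn)}\leq2^{-e}$. Define a smooth field $g$ on $B_1$ by $g=g_e$ on $Y_e$ for $e\in H$, and $g(x)=-x$ elsewhere. Each trajectory of $g$ passes inward through finitely many shells and converges to the origin. Choose a smooth $\phi_0:B_1\to(0,1]$, equal to one near the origin, that decays so fast at $\partial B_1$ that $\phi_0g$ extends smoothly by zero. It is obtained by giving small weights to the members of a partition of unity. Set
\begin{equation}\label{eq:hard}
 f(x)\triangleq\begin{cases}
 \phi_0g-\sum_{e\in H}\phi_e\nabla p_e,&\|x\|\leq1,\\
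 -\exp\bigl(-1/(\|x\|-1)\bigr)x,&\|x\|>1.
 \end{cases}
\end{equation}
The series converges in every $\C^s$, so $f$ is smooth. It is a positive multiple of $g$ on $B_1$ and vanishes on $\partial B_1$, so its ROA is $B_1$. For $e\in H$ we have $f=-(\phi_0+\tau_e)\nabla p_e$ on $\Gamma_e$. Thus, for one sufficiently large $L$, we have $f\in\mathcal F_e$ for all $e\in H$. Lemma~\ref{lem:diag} and monotonicity in $r$ finish the proof.

\emph{Part 2.} Now compute $\tau_e$ so that $\|\phi_e\nabla p_e\|_{\C^s(\Rn)}\leq1/2$, and take $L=n$. For $e\in H$ and small $\lambda>0$, the field $\tilde f\triangleq(\phi_e+\lambda)g_e$ has $\C^s(\Bc_1)$ norm below one and Jacobian $-\lambda I$ at the origin. It points strictly inward on $\partial B_1$, drives $\Bc_1$ to the origin, and satisfies $v(\nabla p_e)^\top\tilde f<-\tau_e$ on $\Gamma_e$. Approximate it in $\C^s(\Bc_1)$ by a rational polynomial field that vanishes at the origin. For a close approximation, the strict inequalities persist, the Jacobian is Hurwitz, and $\|x\|^2$ is a Lyapunov function on a fixed small ball that all trajectories from $\Bc_1$ still reach. Hence $\mathcal G_s\cap\mathcal F_e\neq\emptyset$ for every $e\in H$, and Lemma~\ref{lem:diag} applies.
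\end{proof}

\begin{remark}
The field \eqref{eq:hard} is easy to approximate without constraints: $O(k^\gamma)$ neurons give error $1/k$, for every $\gamma>0$ \cite{mhaskar}. It encodes $H$ and is not computable, but Part~2 shows that finitely described targets cause the same growth. The hard targets have no common convergence time, and a small uniform perturbation may destroy their stability on the ball. Theorem~\ref{thm:lower} is therefore consistent with the bounds in \cite{peet,zhao}. It shows that smoothness cannot replace their quantitative stability hypothesis.
\end{remark}

\section{Certifying Almost Every Trajectory}\label{sec:almost}

\subsection{Model Architecture}
Let $\Omega\triangleq\Bc_R$ with $R\geq1$. For a probability measure $\lambda$ that is radially symmetric about a point $a$, define
\begin{equation}\label{eq:G}
 G_\lambda(x)\triangleq\lambda\bigl(B_{\|x-a\|}(a)\bigr)\frac{x-a}{\omega_n\|x-a\|^n}.
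\end{equation}
Then $\dv G_\lambda=\lambda$ in the sense of distributions, and $G_\lambda$ is smooth if $\lambda$ is. For compactly supported $\lambda$, Newton's shell theorem gives $G_\lambda=G_{\delta_0}*\lambda$.

Fix a smooth, positive, radial probability density $\mu$ of initial conditions, for instance a Gaussian. Choose distinct points $a_1,\dots,a_m\in\Omega$. To each we attach a probability measure $\nu_i$, which is either $\delta_{a_i}$ (a \emph{point anchor}) or a smooth radial density supported in a ball around $a_i$ (a \emph{ball anchor}). Let $P$ be the set of indices of the point anchors. Point anchors represent equilibria. A ball anchor marks one location on an attractor of any other kind.

Let $\sigma$ be a smooth nonpolynomial activation. A network with $N$ hidden neurons $\sigma(w_l^\top x+w_{l0})$ and a linear output layer produces a scalar $u(x)$ and a skew-symmetric matrix $A(x)$. With a smooth compactly supported window $\zeta$ equal to one on $\Omega$, define
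\begin{align}
 J&\triangleq G_\mu-\sum_{i=1}^m c_iG_{\nu_i}+\Dv(\zeta A),\label{eq:J}\\
 \rho&\triangleq b\Bigl(1+\sum_{i\in P}\|x-a_i\|^{-n}\Bigr)+\max\{u,0\},\label{eq:rho}\\
 \fhat&\triangleq J/\rho,\qquad \fhat(a_i)\triangleq0\ \text{ for }i\in P,\label{eq:model}
\end{align}
where $b>0$, $c_i>0$, and $\sum_ic_i\leq1$. We call \eqref{eq:model} a \emph{flux model}. Since $A$ is skew-symmetric, every parameter value satisfies
\begin{equation}\label{eq:div}
 \dv J=\mu-\nu,\qquad\nu\triangleq\textstyle\sum_ic_i\nu_i .
\end{equation}
This linear identity plays the role that Zubov's equation plays in \cite{harting}.

\subsection{Flow and Regions of Attraction}

\begin{theorem}\label{thm:design}
Every flux model is bounded and locally Lipschitz, and has the following properties.
\begin{enumerate}
\item Each point anchor is an exponentially stable equilibrium.
\item For almost every initial condition, the forward trajectory is unbounded or has a limit point in $\supp\nu$. In particular, every attractor meets $\supp\nu$.
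\item The ROA $\roahat$ of any attractor satisfies $\mu(\roahat)=\nu(\roahat)$.
\end{enumerate}
If all anchors are points, the ROA $\roahat_i$ of $a_i$ thus has probability exactly $c_i$. If also $\sum_ic_i=1$, almost every trajectory in $\Rn$ converges to an anchor.
\end{theorem}
\begin{proof}
Away from the point anchors, $J$ is smooth and bounded, and $\rho\geq b$ is locally Lipschitz. Near $a_i$, $i\in P$, put $y=x-a_i$ and multiply $J$ and $\rho$ by $\|y\|^n$. This gives
\[
 \fhat=\frac{-c_iy/\omega_n+\|y\|^nJ'}{b+\|y\|^n\rho'}=-\frac{c_i}{\omega_nb}\,y+O(\|y\|^n),
\]
with $J'$ and $\rho'\geq0$ Lipschitz. The regularity claim and Part~1 follow. Off the point anchors, $\fhat$ has the same oriented orbits as $J$, whose local flow we denote by $\varphi_t$.

Part~2 is Rantzer's argument \cite{rantzer}. Let $K$ be compact and disjoint from $\supp\nu$, and let $S_K$ be the compact set of points whose forward trajectory stays in $K$. Since $\varphi_t(S_K)\subseteq S_K$ for $t\geq0$, the volume of $\varphi_t(S_K)$ has nonpositive derivative at $t=0$. By \eqref{eq:div} that derivative is $\mu(S_K)$, so $S_K$ is null. A bounded trajectory without limit points in $\supp\nu$ enters one of countably many such sets, and the locally Lipschitz maps $\hat\pi(-j,\cdot)$, $j\in\mathbb N$, preserve null sets. This proves the first assertion. The second follows because an ROA has positive volume.

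For Part~3, let $S$ be an invariant Borel set whose indicator is constant near each point anchor. We claim that
\begin{equation}\label{eq:balance}
 \int_S\psi\,d(\mu-\nu)=-\int_S\nabla\psi^\top J\,dx
\end{equation}
for every compactly supported $\C^1$ function $\psi$. By a partition of unity, two cases suffice. If the indicator is constant near $\supp\psi$, use \eqref{eq:div}. If $\supp\psi$ avoids the point anchors, invariance gives $\int_S\psi(\varphi_t)\det D\varphi_t=\int_S\psi$ for small $|t|$. Differentiating yields $\int_S\dv(\psi J)=0$, which is \eqref{eq:balance}.

By Part~1, we may take $S=\roahat$. Apply \eqref{eq:balance} to $\psi(x/T)$, where $\psi=1$ near the origin, and let $T\to\infty$. The left side tends to $\mu(\roahat)-\nu(\roahat)$. With $c_0\triangleq1-\sum_ic_i$,
\[
 J(x)=c_0G_{\delta_0}(x)+o(\|x\|^{1-n})\quad\text{as }\|x\|\to\infty .
\]
If $c_0=0$, the right side is $T^{n-1}o(T^{1-n})\to0$. If $c_0>0$, the field points strictly outward on all large spheres, so $\roahat$ is bounded and the right side is eventually zero.
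\end{proof}

\begin{remark}
The number $\mu(\roahat_i)$ is known as the basin stability of $a_i$ \cite{menck}, and is usually estimated by simulation. Identity \eqref{eq:balance} also certifies estimates of the set $\roahat_i$. Suppose all anchors are points, $0\leq\psi\leq1$, $\psi(a_i)=1$, and $\psi(a_j)=0$ for $j\neq i$. Applying \eqref{eq:balance} to $\roahat_i$ and to its complement gives
\[
 \int\bigl|\psi-\mathbf 1_{\roahat_i}\bigr|\,d\mu\leq\int|\nabla\psi^\top J|\,dx .
\]
\end{remark}

\subsection{Universal Approximation with a Rate}

\begin{assumption}\label{ass:f}
The field $f$ is bounded by $L$ and $L$-Lipschitz on $\Bc_{3R}$, and every attractor of $f$ contained in $\Bc_{2R}$ contains one of the points $a_1,\dots,a_m$.
\end{assumption}

No hyperbolicity is assumed. The ROAs may have fractal boundaries, and trajectories may diverge.

\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumption~\ref{ass:f} and let $0<\eps\leq1/2$. There is a flux model with
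\[
 \|f-\fhat\|_{\C(\Omega)}\leq\eps,\qquad N\leq C\bigl(\eps^{-1}\log\eps^{-1}\bigr)^n,
\]
where $C$ depends only on $n,m,L,R,\mu$. The hidden layer depends only on these data, $\sigma$, and $\eps$, and $u>0$ on $\Omega$. The anchor at $a_i$ is a point if $f(a_i)=0$, and a ball of radius at most $\eps$ otherwise. If $x^\top f(x)<0$ on $\partial B_{2R}$, one can take $\sum_ic_i=1$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its idea is that, since no attractor avoids the anchors, a control of size $\eps$ steers any point to an anchor or out of $B_{2R}$. After loops are removed, this takes time $O(\eps^{-n})$, however slowly $f$ itself converges. Superposing and smoothing these paths gives a solution of \eqref{eq:div} with $J/\rho\approx f$. Such a superposition is possible because \eqref{eq:div} is linear.

Combining the theorems separates the two kinds of guarantee on one system.

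\begin{corollary}\label{cor:gap}
Let $n\geq6$ and let $f$ be the field \eqref{eq:hard}. A flux model with $O((k\log k)^n)$ neurons has error at most $1/k$ on $\Bc_1$ and an exponentially stable origin whose ROA has full measure in $\Rn$. In every effective architecture, the size needed to attain this error on a certified ball of radius $1-1/k$ eventually exceeds every computable function of $k$.
\end{corollary}
\begin{proof}
The norm decreases strictly along $f$ outside $\Bc_1$, so every attractor lies in $\Bc_1$. Its ROA then meets $B_1$, so the attractor contains the origin. Apply Theorem~\ref{thm:upper} with $R=m=1$ and $a_1=0$, and then Theorems~\ref{thm:design} and~\ref{thm:lower}.
\end{proof}

The condition on attractors in Assumption~\ref{ass:f} is also necessary.

\begin{corollary}\label{cor:closure}
Fix $\mu$ and point anchors $a_1,\dots,a_m$, and allow any window. A locally Lipschitz $f$ is a locally uniform limit of flux models if and only if it vanishes at the anchors and each of its attractors contains an anchor.

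If, moreover, each $a_i$ is asymptotically stable for $f$ with ROA $\roa_i$, and $\mu(\bigcup_i\roa_i)=1$, then $\mu(\roa_i\triangle\roahat_i)\to0$ and $c_i\to\mu(\roa_i)$ along every sequence of flux models converging to $f$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:upper} with $R\to\infty$ and $\eps\to0$. A limit of flux models vanishes at the anchors. If one of its attractors contained no anchor, neither would a small trapping region around it. That region is positively invariant for close models, contradicting Part~2 of Theorem~\ref{thm:design}.

For the last statement, a compact subset of $\roa_i$ lies in a trapping region whose only anchor is $a_i$. For close models, almost all of this region belongs to $\roahat_i$ by Theorem~\ref{thm:design}. Hence $\mu(\roa_i\setminus\roahat_i)\to0$ for all $i$. The claim follows because the sets $\roahat_i$ are disjoint.
\end{proof}

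\begin{remark}[General attractors]
Suppose the points $a_i$ lie in pairwise disjoint attractors inside $B_R$, and choose disjoint trapping regions in $\Omega$ for them. For small $\eps$, the model of Theorem~\ref{thm:upper} points strictly into each region, and the $i$th region contains $\supp\nu_i$. The maximal invariant set in that region is then an attractor of the model, and its ROA has probability exactly $c_i$.
\end{remark}

\begin{remark}[Optimality]
For a hidden layer that does not depend on $f$, the exponent $n$ is optimal. Take $M\geq c\eps^{-n}$ points in $\Omega\cap\{x_1\geq1/2\}$ that are $8\eps$ apart, with $\eps\leq1/8$. Any assignment of the values $\pm4\eps$ extends to a $1$-Lipschitz function $\phi$ with $|\phi|\leq4\eps$. The fields $-(1+\phi)x$ satisfy Assumption~\ref{ass:f} with $m=1$, $a_1=0$, and a common $L$. To approximate them all, $\fhat_1(x)+x_1$ must realize all $2^M$ sign patterns. Each sign is determined by the signs of three affine functions of the $O(N)$ free parameters. Counting the cells of a hyperplane arrangement gives $N\geq c'\eps^{-n}$ for small $\eps$. The same count applies to unconstrained networks with a fixed hidden layer.
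\end{remark}

\begin{remark}[Convex fitting]
Fix the hidden layer and the anchors. Wherever $u\geq0$, both $J$ and $\rho$ are affine in $b$, $c$, and the output weights. Given samples $x_j\in\Omega$ other than the point anchors, and velocities $y_j$ with $\|y_j-f(x_j)\|\leq\eps$, the conditions
\[
 u(x_j)\geq0,\qquad\|J(x_j)-\rho(x_j)y_j\|\leq2\eps\rho(x_j)
\]
are second-order cone constraints. They are feasible by Theorem~\ref{thm:upper}, and every solution has the guarantees of Theorem~\ref{thm:design}.
\end{remark}

\section{Conclusion and Perspectives}\label{sec:conclusion}
In dimension six and above, universal approximation theorems for effective architectures with certified ROAs cannot be given a computable rate in terms of smoothness and accuracy. Exempting a null set of initial conditions removes the obstruction. A shallow model then handles multiple attractors of any kind, has exactly known ROA probabilities, and attains the Lipschitz approximation rate up to a logarithmic factor.

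Our lower bound does not cover $n\leq5$. Flux models give the measure of an ROA exactly, but not a formula for the set. Their approximation is uniform and in general cannot be made $\C^1$, since \eqref{eq:div} forces positive divergence at every equilibrium outside $\supp\nu$. Finally, we have not tested them numerically. The weights in our construction are large, and well-conditioned implementations remain to be developed.

\appendices
\section{Proof of Lemma~\ref{lem:surface}}\label{app:surface}
We first show that a suitable polynomial exists. By (T1) and (T2), there is a compact contractible $n$-manifold $X$ such that $\partial X$ has fundamental group $\Pi_e$. After its corners are rounded, $X\times[0,1]$ is a contractible manifold whose boundary is the double of $X$. This double is simply connected by van Kampen's theorem, so it is diffeomorphic to $S^n$ by (T3). Thus $\partial X$ embeds smoothly in $\Rn$.

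Translate it so that the origin lies in the bounded component of its complement, and compress it into $Y_e$ by a radial diffeomorphism. It is then the regular zero set of a smooth function that is negative inside and positive outside. A sufficiently close $\C^1(\Bc_1)$ approximation by a rational polynomial has a diffeomorphic regular zero set in $\Bc_1$. A large integer multiple of this polynomial satisfies Part~1.

We now find such a polynomial by search. Part~1 is decidable by Tarski's theorem. For each candidate that satisfies it, triangulate the zero set in $\Bc_1$ and compute its homology. If it is a homology sphere, compute a presentation of its fundamental group. Two finite presentations define isomorphic groups if and only if finitely many Tietze transformations connect them, so an isomorphism with $\Pi_e$ is eventually detected if there is one. Run these tests in parallel over all candidates. By the existence statement one succeeds, and we call it $p_e$. Part~2 follows from (T1).

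\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}
For $|c|\leq2$, let $W_c\triangleq\Bc_1\cap\{p_e\leq c\}$. These compact manifolds are mutually diffeomorphic, since $[-2,2]$ contains no critical value of $p_e$ on $\Bc_1$. They lie in $B_{r_{e+1}}$ and contain $\Bc_{r_e}$ in their interior.

\emph{Part 1.} The set $W_0$ is positively invariant under $\fhat$ and lies in the ROA of an equilibrium $a$. So $a\in W_0$, and $a\notin\Gamma_e$ because $\fhat\neq0$ there. By uniform convergence, the flow deforms $W_0$ within itself into a small ball around $a$. Hence $W_0$ is contractible, and $W_0\setminus\{a\}$ is simply connected because $n\geq3$.

Uniform convergence also gives $\bigcap_{t\geq0}\hat\pi(t,W_0)=\{a\}$. The backward trajectory of every other point of $W_0$ therefore meets $\Gamma_e$. By transversality it does so exactly once, at a time that depends continuously on the point. Thus $\Gamma_e$ is a deformation retract of $W_0\setminus\{a\}$. It is simply connected, so $e\in H$.

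\emph{Part 2.} Now $\Gamma_e$ is a simply connected homology sphere. Apply the Mayer--Vietoris sequence and van Kampen's theorem to its two sides in $S^n$. They show that $W_0$ is acyclic and simply connected, hence contractible. By (T3), every $W_c$ is a smooth closed ball.

Fix $c\in\{-\frac32,\frac32\}$ and $r\in(r_e,r_{e+1})$. By (T4), some diffeomorphism $\Phi_1$ with compact support in $B_{r_{e+1}}$ maps $\Bc_r$ onto $W_c$. Take $r'\in(r_e,r)$ such that $\Bc_{r'}$ lies in the interior of $W_c$. By (T4) again, there is a diffeomorphism $\Phi_2$ with compact support in that interior such that $\Phi\triangleq\Phi_2\circ\Phi_1$ is the identity on $\Bc_{r'}$. Thus $\Phi$ has compact support in $Y_e$ and maps $\Bc_r$ onto $W_c$.

Let $g^c$ be the pushforward of the field $-x$ by $\Phi$. Its origin is globally asymptotically stable, and it equals $-x$ outside a compact subset of $Y_e$. It points strictly inward on $\partial W_c$, so $\nabla p_e^\top g^c<0$ near $\partial W_c$.

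Define $g_e$ to be $g^{-3/2}$ on $W_{-3/2}$ and $g^{3/2}$ outside $W_{3/2}$. In the layer between them, use $-\nabla p_e$, joined to these two fields by smooth convex combinations in thin strips along the boundary of the layer. Then $\nabla p_e^\top g_e<0$ on the closed layer. Every trajectory therefore enters $W_{3/2}$, reaches $W_{-3/2}$, and follows $g^{-3/2}$ to the origin.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $D\triangleq\Bc_{2R}$. The letter $C$ denotes constants that depend only on $n,m,L,R,\mu$. We fix a scale $h\leq1/20$ that is small in terms of the same data.

\subsubsection*{Short Approximate Trajectories}
\begin{lemma}\label{lem:paths}
Every $x\in D$ is the starting point of a piecewise $\C^1$ path $\gamma_x$ in $\Bc_{2R+2h}$, of duration at most $Ch^{-n}$, that satisfies $\|\dot\gamma_x-f(\gamma_x)\|\leq Ch$ and ends at some $a_i$ or outside $B_{2R}$. If $f$ points strictly inward on $\partial D$, every path can be chosen to end at some $a_i$.
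\end{lemma}
\begin{proof}
Call a point \emph{escaping} if its trajectory does not remain in $D$ throughout $[0,1]$. An \emph{$h'$-chain} is a sequence $x_0,\dots,x_T$, $T\geq0$, such that for $j<T$ the point $x_j$ is not escaping and $\|x_{j+1}-\pi(1,x_j)\|\leq h'$.

Fix $0<h'\leq h$, and let $U$ be the set of endpoints of $h'$-chains starting at $x$. Suppose that $U$ contains no escaping point and no $a_i$. Then $\pi([0,1],\overline U)\subseteq D$. Since $U$ contains the $h'$-neighborhood of $\pi(1,U)$, the set $\pi(1,\overline U)$ lies in the interior of $U$. Hence $\mathcal A\triangleq\bigcap_{j\geq0}\pi(j,\overline U)$ is an attractor of the time-one map, and is its maximal invariant set in $\overline U$. For small $|t|$, the set $\pi(t,\mathcal A)$ also lies in $U$ and is invariant under that map, so it lies in $\mathcal A$. Thus $\mathcal A$ is invariant under the flow, and by continuity on $[0,1]$ it is an attractor of $f$. This contradicts Assumption~\ref{ass:f}.

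Some $h'$-chain from $x$ therefore ends at an $a_i$ or at an escaping point. If $f$ points strictly inward on $\partial D$, choose $h'$ below the distance from $\pi(1,D)$ to $\partial D$. Then no point of a chain is escaping.

To shorten the chain, partition $\Bc_{3R}$ into at most $Ch^{-n}$ cells of diameter at most $h$. Starting from $x_0$, pass from the current point $x_j$ directly to the last point of the chain that lies in the cell of $x_{j+1}$. This gives a $2h$-chain with the same endpoints in which, after $x_0$, no cell occurs twice. Relabel it and set, for $0\leq t\leq1$,
\[
 \gamma_x(j+t)\triangleq\pi(t,x_j)+t\bigl(x_{j+1}-\pi(1,x_j)\bigr).
\]
Then $\|\dot\gamma_x-f(\gamma_x)\|\leq2(1+L)h$. If the last point is not an $a_i$ and lies in $B_{2R}$, append its trajectory until it reaches $\partial D$, which takes time at most one.
\end{proof}

\subsubsection*{Approximation of Smoothed Measures}
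Fix a smooth radial probability density $\eta_1$ supported in $\Bc_1$, and let $\eta_s(x)\triangleq s^{-n}\eta_1(x/s)$. Let $\eta'$ be the $\ell$-fold convolution of $\eta_{h/\ell}$ with itself. It is radial and supported in $\Bc_h$.

\begin{lemma}\label{lem:net}
Let $C_0>0$. There are an integer $\ell$ and a hidden layer with $O((h^{-1}\log h^{-1})^n)$ neurons such that the following holds. For every signed measure $\lambda$ of total variation at most $h^{-C_0}$, some linear combination of these neurons is within $h$ of $\lambda*\eta'$ in $\C^1(\Omega)$. The implied constant depends only on $C_0,n,R$.
\end{lemma}
\begin{proof}
In this proof, hats denote Fourier transforms. Choose $R_0\geq1$ with $|\hat\eta_1(\xi)|\leq1/2$ for $\|\xi\|\geq R_0$, and put $\Xi\triangleq R_0\ell/h$. The transform of $\lambda*\eta'$ is bounded by $h^{-C_0}|\hat\eta_1(h\xi/\ell)|^\ell$. Since $\hat\eta_1$ decays rapidly, the frequencies $\|\xi\|>\Xi$ contribute at most
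\begin{equation}\label{eq:tail}
 Ch^{-C_0}2^{-\ell}(\ell/h)^{n+1}
\end{equation}
to the $\C^1$ norm of the inversion integral. For $\|\xi\|\leq\Xi$, replace $\exp(\mathrm i\xi^\top x)$ by its Taylor polynomial of degree $d\triangleq\lceil6R\Xi\rceil\geq\ell$. Since $(R\Xi)^d/d!\leq2^{-d}$, this also costs at most \eqref{eq:tail} in $\C^1(\Omega)$. Let $\ell$ be a large multiple of $\log h^{-1}$, rounded up. Taking real parts gives a polynomial of degree at most $d=O(h^{-1}\log h^{-1})$ within $h/2$ of $\lambda*\eta'$, with coefficients bounded independently of $\lambda$.

We pass to neurons as in \cite{mhaskar}. Because $\sigma$ is smooth and not a polynomial, there is a point $w_0$ at which $\sigma$ and all its derivatives are nonzero \cite[Sec.~3]{pinkus}. For $|\alpha|\leq d$,
\[
 x^\alpha=\frac{D_w^\alpha\,\sigma(w^\top x+w_0)|_{w=0}}{\sigma^{(|\alpha|)}(w_0)} .
\]
As the step $s$ tends to zero, forward differences in $w$ converge to this derivative in $\C^1(\Omega)$. They involve only the $\binom{d+n}{n}$ neurons $\sigma(s\,\alpha'^\top x+w_0)$ indexed by multi-indices with $|\alpha'|\leq d$. Since the coefficients are bounded, one small $s$ works for all $\lambda$.
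\end{proof}

\subsubsection*{Superposition}
A path $\gamma$ on $[0,T]$ defines the measures
\[
 \rho_\gamma\triangleq\int_0^T\delta_{\gamma(t)}\,dt,\qquad
 J_\gamma\triangleq\int_0^T\dot\gamma(t)\,\delta_{\gamma(t)}\,dt,
\]
and $\dv J_\gamma=\delta_{\gamma(0)}-\delta_{\gamma(T)}$.

We have $|\dv f|\leq nL$ almost everywhere on $D$. So there is $\kappa>0$, depending only on $n,L,R,\mu$, such that $\mu'\triangleq(\mu-\kappa\dv f)\mathbf 1_D$ has total mass at most one and density in $(0,C]$ on $D$. Partition $D$ into the Voronoi cells $Z_j$, $j\geq1$, of a finite set of points $z_j\in D$ that includes all the $a_i$, chosen so that each cell has diameter at most $h$. Give $z_j$ the weight $m_j\triangleq\mu'(Z_j)>0$. Add one point $z_0\in\partial D$ with weight $m_0\triangleq1-\mu'(D)$.

Let $\gamma_j$ be the path from $z_j$ given by Lemma~\ref{lem:paths}, taken to have duration zero when $z_j$ is one of the $a_i$. Let $c_i$ be the total weight of the paths ending at $a_i$. Then $c_i>0$ and $\sum_ic_i\leq1$, with equality if $f$ points strictly inward on $\partial D$.

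Set $P\triangleq\{i\mid f(a_i)=0\}$, $b\triangleq h^{n+1}$, and $\Lambda\triangleq h^{-1}(hb)^{1-n}$. With $[y,z]$ the straight path from $y$ to $z$, define
\begin{align*}
 \rho^\circ&\triangleq\kappa\mathbf 1_D+\sum_{j\geq0}m_j\rho_{\gamma_j}+\Lambda\sum_{i\in P}\mathbf 1_{B_{4h}(a_i)},\\
 J^\circ&\triangleq\kappa f\mathbf 1_D+\sum_{j\geq0}m_jJ_{\gamma_j},\\
 J^\bullet&\triangleq\sum_{j\geq1}\int_{Z_j}J_{[y,z_j]}\,d\mu'(y).
\end{align*}
These measures have total variation at most $h^{-C}$. Since $\dv J^\bullet=\mu'-\sum_{j\geq1}m_j\delta_{z_j}$,
\begin{equation}\label{eq:divmeas}
 \dv(J^\circ+J^\bullet)=\mu-\textstyle\sum_ic_i\delta_{a_i}\quad\text{in }B_{2R}.
\end{equation}
By Lemma~\ref{lem:paths}, and because $\|f\|\leq4Lh$ on $B_{4h}(a_i)$ for $i\in P$, we have the inequality of measures
\begin{equation}\label{eq:aligned}
 |J^\circ-f\rho^\circ|\leq Ch\rho^\circ .
\end{equation}

\subsubsection*{Smoothing}
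Let $\eta\triangleq\eta_h*\eta'$. For every $\ell$, this is a smooth radial probability density, supported in $\Bc_{2h}$ and bounded by $Ch^{-n}$. Put $\tilde\rho\triangleq\rho^\circ*\eta$ and $\tilde J\triangleq(J^\circ+J^\bullet)*\eta$. Then
\begin{equation}\label{eq:rholow}
 \tilde\rho\geq\kappa\ \text{ on }\Omega,\qquad\tilde\rho\geq\Lambda\ \text{ on }B_{2h}(a_i),\ i\in P.
\end{equation}
The segments in $J^\bullet$ have length at most $h$, so
\[
 \|J^\bullet*\eta(x)\|\leq Ch^{-n}\,h\,\mu'(\Bc_{3h}(x))\leq Ch .
\]
Together with \eqref{eq:aligned}, \eqref{eq:rholow}, and the Lipschitz bound on $f$, this gives
\begin{equation}\label{eq:smooth}
 \|\tilde J-\tilde\rho f\|\leq Ch\tilde\rho\quad\text{on }\Omega .
\end{equation}

By \eqref{eq:divmeas}, the smooth field
\[
 X\triangleq\bigl(J^\circ+J^\bullet-G_\mu+\textstyle\sum_ic_iG_{\delta_{a_i}}\bigr)*\eta_h
\]
is divergence-free on $B_{3R/2}$. It is bounded there by $h^{-C}$. On that ball, define the skew-symmetric matrix
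\[
 A^\circ_{jk}(x)\triangleq\int_0^1t^{n-2}\bigl(x_kX_j(tx)-x_jX_k(tx)\bigr)dt,
\]
and extend it by zero. Differentiating under the integral gives
\[
 \Dv A^\circ(x)=\int_0^1\frac{d}{dt}\bigl(t^{n-1}X(tx)\bigr)dt=X(x)
\]
on $B_{3R/2}$. Hence $\Dv(A^\circ*\eta')=X*\eta'$ on $\Omega$.

The measure $\rho^\circ*\eta_h$ and the entries of $A^\circ$ do not depend on $\ell$ and have total variation at most $h^{-C}$. Choose $\ell$ and the hidden layer by Lemma~\ref{lem:net}. We obtain network outputs $u$ and $A$, with $A$ skew-symmetric, that are within $h$ of $\tilde\rho$ and $A^\circ*\eta'$, entrywise in $\C^1(\Omega)$.

\subsubsection*{The Error of the Model}
Take $\nu_i\triangleq\delta_{a_i}$ for $i\in P$ and $\nu_i\triangleq\eta(\cdot-a_i)$ otherwise, and form $J$, $\rho$ by \eqref{eq:J}--\eqref{eq:rho}. For $h\leq\kappa/2$, we have $\rho\geq u\geq\tilde\rho/2\geq\kappa/2$ on $\Omega$. By Newton's theorem and \eqref{eq:G}, the field $R_i\triangleq G_{\delta_{a_i}}-G_{\delta_{a_i}}*\eta$ vanishes outside $B_{2h}(a_i)$ and satisfies $\|R_i(x)\|\leq d_i^{1-n}/\omega_n$, where $d_i\triangleq\|x-a_i\|$. The terms of the ball anchors cancel exactly, and $\|G_\mu-G_\mu*\eta\|\leq Ch$ on $\Omega$. So, on $\Omega$ minus the point anchors,
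\begin{equation}\label{eq:final}
 J-\rho f=\tilde J-\tilde\rho f-\sum_{i\in P}\bigl(c_iR_i+b\,d_i^{-n}f\bigr)+O(h).
\end{equation}
By \eqref{eq:smooth} and the lower bounds on $\rho$, the terms outside the sum are at most $Ch\rho$. For $i\in P$, the remaining terms are bounded as follows.
\begin{itemize}
\item If $d_i\geq h$, then $b\,d_i^{-n}\|f\|\leq Lh\leq Ch\rho$. If $d_i<h$, then $\|f\|\leq Lh$ and $b\,d_i^{-n}\leq\rho$.
\item If $d_i\leq hb$, then $d_i^{1-n}\leq hb\,d_i^{-n}\leq h\rho$. If $hb<d_i<2h$, then $d_i^{1-n}\leq h\Lambda\leq2h\rho$ by \eqref{eq:rholow}.
\end{itemize}
Dividing \eqref{eq:final} by $\rho$ gives $\|\fhat-f\|\leq Ch$. At the point anchors both fields vanish. Taking $h=\eps/C$ with $C$ large proves the theorem.

\begin{thebibliography}{99}
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud, ``Neural ordinary differential equations,'' in \emph{Proc. NeurIPS}, 2018.
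\bibitem{mhaskar} H.~N. Mhaskar, ``Neural networks for optimal approximation of smooth and analytic functions,'' \emph{Neural Comput.}, vol.~8, 1996.
\bibitem{pinkus} A.~Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numer.}, vol.~8, 1999.
\bibitem{manek} G.~Manek and J.~Z. Kolter, ``Learning stable deep dynamics models,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{wang} R.~Wang, K.~Dvijotham, and I.~R. Manchester, ``Monotone, bi-Lipschitz, and Polyak--\L ojasiewicz networks,'' in \emph{Proc. ICML}, 2024.
\bibitem{cheng} J.~Cheng, R.~Wang, and I.~R. Manchester, ``Learning stable and passive neural differential equations,'' in \emph{Proc. IEEE CDC}, 2024.
\bibitem{zhong} Y.~Zhong, J.~Cheng, H.~Ye, and Y.~Zhou, ``PolarNet: Single-minima neural network for modeling Lyapunov functions,'' arXiv:2605.09546, 2026.
\bibitem{harting} A.~Harting, K.~H. Johansson, S.~Tarbouriech, and M.~Barreau, ``Learning locally stable neural ODEs and their regions of attraction,'' arXiv:2606.19109, 2026.
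\bibitem{zubov} V.~I. Zubov, \emph{Methods of A.~M. Lyapunov and Their Application}. Noordhoff, 1964.
\bibitem{jongeneel} W.~Jongeneel, ``Learning Morse Lyapunov functions through invertible neural networks,'' arXiv:2611.21030, 2026.
\bibitem{liu} J.~Liu, ``Universal approximation of maximal Lyapunov functions with anchored neural networks,'' arXiv:2608.17290, 2026.
\bibitem{griss} I.~Griss Salas and E.~King, ``Data-driven discovery and control of multistable nonlinear systems and hysteresis via structured neural ODEs,'' arXiv:2603.27024, 2026.
\bibitem{heilig} S.~Heilig, J.~P\"uttschneider, M.~Itani, A.~Fischer, and T.~Faulwasser, ``Port-Hamiltonian neural networks for systems with multiple asymptotically stable equilibria,'' arXiv:2610.01356, 2026.
\bibitem{peet} M.~M. Peet and A.~Papachristodoulou, ``A converse sum of squares Lyapunov result with a degree bound,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
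\bibitem{zhao} Y.~Zhao, T.~Zhao, and T.~Gan, ``Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity,'' arXiv:2612.03890, 2026.
\bibitem{korda} M.~Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{shevchenko} I.~O. Shevchenko, J.~Liu, and X.~Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.
\bibitem{wilson67} F.~W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, 1967.
\bibitem{vkf} I.~A. Volodin, V.~E. Kuznetsov, and A.~T. Fomenko, ``The problem of discriminating algorithmically the standard three-dimensional sphere,'' \emph{Russian Math. Surveys}, vol.~29, no.~5, 1974.
\bibitem{chernavsky} A.~V. Chernavsky and V.~P. Leksine, ``Unrecognizability of manifolds,'' \emph{Ann. Pure Appl. Logic}, vol.~141, 2006.
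\bibitem{nab89} A.~Nabutovsky, ``Nonrecursive functions in real algebraic geometry,'' \emph{Bull. Amer. Math. Soc.}, vol.~20, 1989.
\bibitem{nab95} A.~Nabutovsky, ``Non-recursive functions, knots `with thick ropes,' and self-clenching `thick' hyperspheres,'' \emph{Comm. Pure Appl. Math.}, vol.~48, 1995.
\bibitem{nw} A.~Nabutovsky and S.~Weinberger, ``Variational problems for Riemannian functionals and arithmetic groups,'' \emph{Publ. Math. IH\'ES}, vol.~92, 2000.
\bibitem{rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, 2001.
\bibitem{prajna} S.~Prajna, P.~A. Parrilo, and A.~Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{henrion} D.~Henrion and M.~Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
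\bibitem{richter} J.~Richter-Powell, Y.~Lipman, and R.~T.~Q. Chen, ``Neural conservation laws: A divergence-free perspective,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{angeli} D.~Angeli, ``Some remarks on density functions for dual Lyapunov methods,'' in \emph{Proc. IEEE CDC}, 2003.
\bibitem{conley} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{wilson69} F.~W. Wilson, ``Smoothing derivatives of functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol.~139, 1969.
\bibitem{rogers} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.
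\bibitem{kervaire} M.~A. Kervaire, ``Smooth homology spheres and their fundamental groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~144, 1969.
\bibitem{milnor} J.~Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton Univ. Press, 1965.
\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\bibitem{menck} P.~J. Menck, J.~Heitzig, N.~Marwan, and J.~Kurths, ``How basin stability complements the linear-stability paradigm,'' \emph{Nature Phys.}, vol.~9, 2013.
\end{thebibliography}
\end{document}
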